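# Diminishing Returns in Ensembles of Classifiers: an Operator Convexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the squared loss, an ensemble of $n$ independent models has expected loss $B+V/n$. We determine what replaces this law for classifiers. When probabilities are averaged, the cross-entropy is a *completely monotone* function of $n$, whatever the models and the data. Every nonnegative completely monotone curve is a limit of such curves.

This follows from a general characterization: a loss of a scalar prediction yields completely monotone curves for all distributions of members if and only if it is *operator convex*. As a consequence, the squared loss is the only scalar Bregman divergence for which both primal and dual ensembling obey the law. We then show that the cross-entropies of primal ensembles of size at most $m$ predict the cross-entropy up to sizes of order $m^2$, and no further. For dual ensembles, prediction already fails at size $2m$. Finally, for two classes and symmetric logit noise, we determine exactly when each additional member reduces the bias.

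## 1 Introduction

The formula $B+V/n$ makes two statements about ensembles of regressors. The bias does not depend on the number of members, and the rest of the loss decays along a known curve. The second statement tells us that returns diminish, and that small ensembles reveal how large ones will perform.

Gupta et al. (2022) studied the first statement for Bregman divergences. Averaging in dual space (logits, for the cross-entropy) preserves the bias. Averaging in primal space (probabilities), as in deep ensembles (Lakshminarayanan et al., 2017), can move the bias in either direction. In their experiments it lowered the bias, and so achieved the lower loss. This leaves the standard way of ensembling classifiers without a law for its loss, and without a criterion for the direction of its bias.

We show that the cross-entropy of a primal ensemble always has the form

$$L_n=L_\infty+\int_0^\infty e^{-nu}\,w(u)\,du,\qquad w\ge 0. \tag{1}$$

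The squared loss is the case $w\equiv V$. Dual ensembles satisfy no such law. The two statements in $B+V/n$ therefore separate for classifiers: dual ensembling keeps the constant bias, and primal ensembling keeps the regular curve.

**Contributions.**

- Equation (1) holds for all distributions of members if and only if the loss is operator convex. Two-point distributions already force this condition (Theorem 3.4).
- Up to limits, the cross-entropy curves of primal ensembles are exactly the nonnegative completely monotone sequences (Theorem 4.1).
- Only the squared loss satisfies (1) in both primal and dual space (Theorem 4.4).
- Given the first $m$ values of a primal curve to precision $\delta$, the optimal prediction horizon has order $m\min\{m,\log(1/\delta)\}$ (Theorem 5.1).
- For two classes and symmetric logit noise, the central logit is itself completely monotone. The bias falls at every step exactly when the infinite ensemble is not underconfident (Theorem 6.1).

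## 2 Related work

**Bias-variance decompositions.** Pfau (2013) extended the decomposition to Bregman divergences. Gupta et al. (2022) and Adlam et al. (2022) used it to compare primal and dual ensembles. Wood et al. (2023) showed that the gain from primal ensembling depends on the label. Razafindralambo et al. (2026) determined which power means always improve on the average member.

**Ensemble size.** The closest result is that of Mattei and Garreau (2023): the expected loss is nonincreasing in $n$ for convex losses, and need not be otherwise. For the logarithm, see also Burda et al. (2016). Expansions in $1/n$ are known under moment or boundedness conditions (Nowozin, 2018; Lobacheva et al., 2020; Yang et al., 2026), and empirical curves are commonly extrapolated by fitting power laws (Lobacheva et al., 2020; Kim et al., 2025). These results do not determine the sign of even the second difference at finite $n$. We determine the signs at all orders.

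**Operator convexity.** Operator convex functions were described by Löwner (1934), Kraus (1936), and Bendat and Sherman (1955); see Simon (2019). To our knowledge, their characterization through averages of scalar random variables is new.

**Borrowed techniques.** Laplace transform formulas for negative and logarithmic moments are classical (Cressie et al., 1981; Merhav and Sason, 2020). Section 5 uses the Chebyshev approximation of monomials (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014), and its logarithmic horizon parallels the unseen species problem (Orlitsky et al., 2016). Section 6 uses the crossing criterion of Karlin and Novikoff (1963). That averaging over Gaussian logits moderates a prediction, which is the case $n=\infty$, goes back at least to MacKay (1992).

## 3 Ensemble curves

Short proofs follow their statements. The others are in Appendix A.

### 3.1 Preliminaries

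Let $f$ be a continuous loss on an open interval $I$. Let $X_1,X_2,\dots$ be independent copies of an $I$-valued variable $X$, and write $\bar X_n=\frac1n\sum_{i\le n}X_i$. The *ensemble curve* is

$$L_n=\mathbb E f(\bar X_n),\qquad L_\infty=f(\mathbb EX).$$

Consider a Bregman divergence $D[y\|x]=F(y)-F(x)-F'(x)(y-x)$, where $F$ is strictly convex and differentiable. In *primal* ensembling, $X$ is the prediction and $f=D[y\|\cdot]$. In *dual* ensembling, $X$ is the image of the prediction under $F'$, and $f(z)=F^*(z)-yz+F(y)$, where $F^*$ is the convex conjugate.

**Definition 3.1 (Complete monotonicity).** Write $\Delta L_n=L_{n+1}-L_n$. A curve is *completely monotone* if $(-1)^r\Delta^rL_n\ge0$ for all $r,n\ge1$.

The case $r=1$ says that each member helps. The case $r=2$ says that it helps no more than the previous one did. By Hausdorff's theorem (Widder, 1941, Ch. III), a nonnegative sequence is completely monotone if and only if

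$$L_n=\int_{[0,1]}q^{n-1}\rho(dq) \tag{2}$$

for a finite positive measure $\rho$, which is then unique.

**Definition 3.2 (Operator convexity).** The function $f$ is *operator convex* if $f(\frac{A+B}2)\preceq\frac12(f(A)+f(B))$ for all Hermitian matrices $A,B$ of any common size with eigenvalues in $I$.

**Proposition 3.3 (Löwner, 1934; Bendat and Sherman, 1955).** *Fix $x_0\in I$. The function $f$ is operator convex if and only if*

$$f(x)=f(x_0)+f'(x_0)(x-x_0)+\int\frac{(x-x_0)^2}{1-\lambda(x-x_0)}\,\tau(d\lambda), \tag{3}$$

*where $\tau$ is a finite positive measure on those real $\lambda$ for which the denominator is positive throughout $I$.*

Examples on $(0,\infty)$ include $-\log x$, $x\log x$ and $1/x$, as well as $x^\beta$ and $-x^{\beta-1}$ for $1\le\beta\le2$. Since $f^{(r+2)}(x_0)=(r+2)!\int\lambda^r\,d\tau$, the Cauchy–Schwarz inequality gives the necessary condition

$$3f''f''''\ge4(f''')^2. \tag{4}$$

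### 3.2 General statement

**Theorem 3.4.** *For a continuous $f:I\to\mathbb R$, the following are equivalent.*

*(a) The function $f$ is operator convex.*

*(b) Whenever $X$ and $f(X)$ are integrable, the ensemble curve has the form (1).*

*(c) Whenever $X$ takes two values, the ensemble curve is completely monotone.*

The positive direction rests on a change of variables. For $Y>0$ with finite mean, let $\psi(s)=-\log\mathbb Ee^{-sY}$. This is an increasing concave bijection of $[0,\infty)$. Its inverse $s_Y$ is therefore convex, with $s_Y(0)=0$ and $s_Y'(0)=1/\mathbb EY$.

**Lemma 3.5.** *We have*

$$\mathbb E\frac1{\bar Y_n}=\frac1{\mathbb EY}+\int_0^\infty e^{-nu}s_Y''(u)\,du. \tag{5}$$

*If $\log Y$ is integrable, then also*

$$-\mathbb E\log\bar Y_n=-\log\mathbb EY+\int_0^\infty e^{-nu}w_Y(u)\,du,\qquad w_Y(u)=\frac{s_Y'(u)}{s_Y(u)}-\frac1u\ge0. \tag{6}$$

*Proof.* By independence,

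$$\mathbb E[1/\bar Y_n]=n\int_0^\infty e^{-n\psi(s)}ds=\int_0^\infty ne^{-nu}s_Y'(u)\,du.$$

Writing $s_Y'(u)=s_Y'(0)+\int_0^us_Y''$ and applying Tonelli's theorem gives (5).

Let $E$ be an independent standard exponential variable. Both $E/(n\bar Y_n)$ and $s_Y(E/n)$ exceed $s$ with probability $e^{-n\psi(s)}$, so they have the same law. Hence $-\mathbb E\log\bar Y_n=\mathbb E\,h(E/n)$, where $h(u)=\log(s_Y(u)/u)$. By convexity of $s_Y$, the function $h$ is nondecreasing, and $h(0+)=-\log\mathbb EY$. Since $h'=w_Y$ and $\mathbb P(E/n>u)=e^{-nu}$, we obtain (6). ∎

*Proof of (a)⇒(b)⇒(c).* Apply (3) with $x_0=\mathbb EX$, evaluate at $\bar X_n$, and take expectations. The linear term vanishes. At $\lambda=0$, the integrand has expectation $\operatorname{Var}(X)\int_0^\infty e^{-nu}du$.

For $\lambda\ne0$, the variable $Y=1-\lambda(X-x_0)$ is positive with mean one. The integrand then has expectation

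$$\lambda^{-2}\,\mathbb E\frac{(1-\bar Y_n)^2}{\bar Y_n}=\lambda^{-2}\Big(\mathbb E\frac1{\bar Y_n}-1\Big)=\lambda^{-2}\int_0^\infty e^{-nu}s_Y''(u)\,du.$$

Integrating over $\lambda$ proves (b). Statement (c) follows because $(-1)^r\Delta^re^{-nu}=e^{-nu}(1-e^{-u})^r$. ∎

The converse is harder, and is proved in Appendix A.1. Complete monotonicity lets us define ensembles of fractional size. A differential equation then gives a formula recovering $f$ from these ensembles. As the size tends to zero, the formula becomes a representation of the type (3).

## 4 Ensembles of classifiers

### 4.1 Primal ensembling

Consider classifiers over any finite set of classes. We assume that they are i.i.d. given the training set, and independent of the test pair $(x,y)$. This covers random seeds, bootstrap samples and independently drawn hyperparameters. The test distribution is arbitrary.

Let $\bar p_n$ be the average of the predicted probabilities. We call $L_n=\mathbb E[-\log\bar p_n(y\mid x)]$ a *primal curve*, provided that $L_1<\infty$.

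**Theorem 4.1.** *Every primal curve has the form (1). A real sequence is a pointwise limit of primal curves if and only if it is nonnegative and completely monotone.*

*Proof.* Apply (6) conditionally on the training set and the test pair, and then average. This proves (1). Nonnegativity and complete monotonicity pass to limits.

Conversely, let $\nu$ be a finite positive measure on $[0,1]$, and let $M$ exceed its mass. Give each test input a parameter $q$, distributed according to $\nu/M$, with the remaining mass at $q=0$. At such an input, a member assigns the true class probability $e^{-M}$ with chance $q$, and probability $1$ otherwise.

The ensemble has loss $M$ if all members fail, and at most $\log n$ otherwise. Hence

$$L_n\longrightarrow\int q^n\,\nu(dq)\qquad(M\to\infty). \tag{7}$$

To approximate (2), move the mass of $\rho$ on $[0,\eta)$ to $\eta$, take $\nu(dq)=\rho(dq)/q$, and let $\eta\to0$. ∎

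**Remark 4.2.** The gains $g_n=L_n-L_{n+1}$ are nonincreasing and log-convex. Applying Cauchy–Schwarz to (2) gives $(L_1-L_\infty)(g_1-g_2)\ge g_1^2$, so three values of the curve bound the total available gain from below. Every power law $a+bn^{-\alpha}$ with $a,b,\alpha>0$ is completely monotone. Thus no exponent is ruled out over a finite range of sizes.

**Remark 4.3.** Equation (1) also holds for the multiclass power scores $\sum_kp_k^\beta/\beta-p_y^{\beta-1}/(\beta-1)$, with $1<\beta\le2$ and positive probabilities, since each term is operator convex. Outside classification, (6) shows that the gap in the importance-weighted bound of Burda et al. (2016) is completely monotone in the number of samples.

### 4.2 Dual ensembling

Dual ensembles need not have diminishing returns. Suppose that the logit of the true class is $\pm M$ with equal probability. As $M\to\infty$,

$$(L_1,L_2,L_3,L_4)=M\big(\tfrac12,\tfrac14,\tfrac14,\tfrac3{16}\big)+O(1).$$

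The fourth member helps arbitrarily more than the third. Some failure of complete monotonicity occurs for every divergence other than the squared loss.

**Theorem 4.4.** *Let $D$ be a Bregman divergence on $I$. Suppose that its curves under both primal and dual ensembling are completely monotone, for every label $y\in I$ and every two-point distribution of predictions. Then $D$ is a multiple of the squared loss.*

*Proof.* By Theorem 3.4, $F^*$ is operator convex on $F'(I)$. It is not affine, so (3) shows that it is smooth with positive second derivative. Hence $F$ is smooth, and $v=F''>0$.

The second, third and fourth derivatives of $F^*$ at $F'(x)$ are

$$\frac1v,\qquad-\frac{v'}{v^3},\qquad\frac{3(v')^2-vv''}{v^5}.$$

So (4) gives $9vv''\le15(v')^2$.

The function $D[y\|\cdot]$ is also operator convex. Its corresponding derivatives at $y$ are $v$, $2v'$ and $3v''$, so (4) gives $9vv''\ge16(v')^2$. Therefore $v'=0$. ∎

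The theorem applies on every subinterval. In particular, the dual cross-entropy violates complete monotonicity at some order even when the logits are confined to an arbitrarily short interval.

## 5 Predicting large ensembles from small ones

Suppose that we know $L_1,\dots,L_m$, each with error at most $\delta$. Let $R(m,n,\delta)$ be the smallest worst-case error in predicting $L_n$ from these numbers. The worst case is over the errors and over all primal curves with $L_1\le1$.

**Theorem 5.1.** *Let $0\le\delta\le1/e$ and $N=m\min\{m,\log(1/\delta)\}$. For all $n>m$,*

$$R(m,n,\delta)\le3e^{-N/(8n)}.$$

*There are absolute constants $c,C>0$ such that, for all $n\ge128m$,*

$$R(m,n,\delta)\ge c\,e^{-CN/n}.$$

The upper bound is achieved by an explicit linear combination of the observed values. It needs no parametric form for the curve and no lower bound on the predicted probabilities. With exact values, prediction is accurate for $n\ll m^2$ and incurs a constant error at sizes of order $m^2$.

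**Proposition 5.2.** *For the cross-entropy curves of dual ensembles, the corresponding error at $n=2m$ is at least $1/(4e)$, for every $m$ and every $\delta>0$.*

*Proof.* Take two classes, $\epsilon=1/(2m)$ and $H\in\{m,2m\}$. On a fraction $1/(M+1)$ of the inputs, let the logit of the true class be $(H-1)M$ with probability $\epsilon$, and $-M$ otherwise. On the other inputs, let it be $M$. For large $M$ we have $L_1\le1$, and

$$L_k\longrightarrow\mathbb E\big(1-H\operatorname{Bin}(k,\epsilon)/k\big)_+\qquad(M\to\infty).$$

For $k\le m$, both choices of $H$ give the limit $(1-\epsilon)^k$. At $k=2m$, the limits differ by $\frac12(1-\epsilon)^{2m-1}\ge1/(2e)$. Any predictor must miss one of them by at least half of this gap. ∎

## 6 Primal ensembles and the bias

Fix an input with true class distribution $\pi$. In the decomposition used by Gupta et al. (2022), the central prediction and the bias of a primal ensemble are

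$$\tilde p^{(n)}=\operatorname{softmax}(\mathbb E\log\bar p_n),\qquad \mathrm{Bias}_n=\mathrm{KL}[\pi\,\|\,\tilde p^{(n)}].$$

When members share a training set, these quantities are conditional on it. A dual ensemble of any size has bias $\mathrm{Bias}_1$.

By (6), the central log-odds of two classes are governed by the difference of two densities $w$. We can determine the sign of this difference when the noise is symmetric. Let $\sigma$ denote the logistic function.

**Theorem 6.1.** *With two classes, let $p=\sigma(\mu+\xi)$ and $\pi$ be the predicted and true probabilities of the first class. Suppose that $\mu>0$ and that $\xi$ is symmetric, integrable and not almost surely zero.*

*The central logit $c_n=\mathbb E\operatorname{logit}\bar p_n$ is completely monotone, and decreases strictly from $\mu$ to $\operatorname{logit}\mathbb Ep$. The bias decreases at every step if and only if $\pi\le\mathbb Ep$. In that case it is strictly decreasing and convex in $n$.*

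The noise need not be small or Gaussian. The condition $\pi\le\mathbb Ep$ says that the infinite ensemble is either exactly right or overconfident in its preferred class. In that case, primal ensembling has strictly lower bias than dual ensembling at every size $n\ge2$.

For more classes we have a weaker statement, which compares the two methods at each size.

**Proposition 6.2.** *Let $p=\operatorname{softmax}(\mu+\xi)$, where $\mu_1\ge\dots\ge\mu_K$ and $\xi$ is integrable with exchangeable coordinates. For every $n$ and all $i<j$,*

$$0\le\log\big(\tilde p^{(n)}_i/\tilde p^{(n)}_j\big)\le\mu_i-\mu_j.$$

*If $\sum_{k\le r}\tilde p^{(n)}_k\ge\sum_{k\le r}\pi_k$ for every $r$, then $\mathrm{Bias}_n\le\mathrm{Bias}_1$.*

## 7 Conclusion and Future Work

Convexity of the loss guarantees that adding members helps. Operator convexity is the exact condition for returns to diminish at all orders. The cross-entropy has this property as a function of probabilities and lacks it as a function of logits. This determines the possible loss curves of primal ensembles and how far they can be extrapolated.

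Three questions remain open. Theorem 3.4 concerns losses of one variable, which suffices for the cross-entropy with any number of classes, but we have no characterization for general multivariate losses. Our results assume conditionally independent members, which excludes greedy selection. Finally, Section 6 derives bias reduction from symmetry and overconfidence. It does not prove that trained networks have these properties.

## References

- B. Adlam, N. Gupta, Z. Mariet, J. Smith. Understanding the bias-variance tradeoff of Bregman divergences. arXiv:2202.04167, 2022.
- J. Bendat, S. Sherman. Monotone and convex operator functions. *Trans. Amer. Math. Soc.* 79, 1955.
- Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
- N. Cressie, A. Davis, J. Folks, G. Policello. The moment-generating function and negative integer moments. *Amer. Statist.* 35, 1981.
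- N. Gupta, J. Smith, B. Adlam, Z. Mariet. Ensembling over classifiers: a bias-variance perspective. arXiv:2206.10566, 2022.
- S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.
- K. Kim, S. Kotha, P. Liang, T. Hashimoto. Pre-training under infinite compute. arXiv:2509.14786, 2025.
- F. Kraus. Über konvexe Matrixfunktionen. *Math. Z.* 41, 1936.
- B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.
- E. Lobacheva, N. Chirkova, M. Kodryan, D. Vetrov. On power laws in deep ensembles. *NeurIPS*, 2020.
- K. Löwner. Über monotone Matrixfunktionen. *Math. Z.* 38, 1934.
- D. MacKay. The evidence framework applied to classification networks. *Neural Computation* 4, 1992.
- P.-A. Mattei, D. Garreau. Are ensembles getting better all the time? arXiv:2311.17885, 2023.
- N. Merhav, I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy* 22, 2020.
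- D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.* 14, 1976.
- S. Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.
- A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
- D. Pfau. A generalized bias-variance decomposition for Bregman divergences. Manuscript, 2013.
- R. Razafindralambo, R. Sun, F. Precioso, D. Garreau, P.-A. Mattei. Beyond mixtures and products for ensemble aggregation: a likelihood perspective on generalized means. arXiv:2603.04204, 2026.
- S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
- B. Simon. *Loewner's Theorem on Monotone Matrix Functions*. Springer, 2019.
- D. Widder. *The Laplace Transform*. Princeton, 1941.
- D. Wood, T. Mu, A. Webb, H. Reeve, M. Luján, G. Brown. A unified theory of diversity in ensemble learning. arXiv:2301.03962, 2023.
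- Z. Yang, Y. Miao, B. Bordelon. A scaling theory of multi-epoch pretraining: late-time overfitting and ensembling. arXiv:2611.03590, 2026.

## A Proofs

### A.1 Characterization

*Proof of Theorem 3.4, (c)⇒(a).* Property (c) is preserved by translating $f$ and by averaging translates. Convolution with a smooth probability density of small support therefore gives smooth functions that satisfy (c) on slightly smaller intervals and converge to $f$. Operator convexity passes to pointwise limits, so we may assume that $f$ is smooth.

**Step 1: Ensembles of fractional size.** For $a<b$ in $I$ and $t\in\mathbb R$, let $X=b$ with probability $\epsilon=e^t/(1+e^t)$, and $X=a$ otherwise. By the law of large numbers, $L_n\to L_\infty$. So $L_n-L_\infty$ is nonnegative and completely monotone, and has a representation (2) with a measure $\rho_{a,b,t}$.

The moments of this measure are continuous in $(a,b,t)$, so the measure is weakly continuous. Its mass is the Jensen gap $L_1-L_\infty$. For complex $n$ with $\operatorname{Re}n>1$, define

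$$G_n(a,b,t)=\int(1-q^{n-1})\,\rho_{a,b,t}(dq).$$

This function is analytic in $n$, continuous in $(a,b,t)$, and equal to $L_1-L_n$ at integers $n\ge2$. Since $f$ is smooth,

$$|G_n|\le2(L_1-L_\infty)\le C\,\epsilon(1-\epsilon)(b-a)^2, \tag{8}$$

where $C$ is uniform in $n$ and $t$, and in $a,b$ over any compact subinterval of $I$.

**Step 2: A differential equation.** For an integer $n\ge2$,

$$(1+e^t)^nL_n=\sum_{i=0}^n\binom ni e^{it}f\Big(\frac{(n-i)a+ib}n\Big),$$

where $i$ is the summation index. The operator $\mathcal D_n=(n-\partial_t)\partial_b-\partial_t\partial_a$ annihilates each term of this sum. Applying it also to $(1+e^t)^nL_1=(1+e^t)^{n-1}(f(a)+e^tf(b))$ gives

$$\mathcal D_n\big[(1+e^t)^nG_n\big]=(n-1)\,e^t(1+e^t)^{n-2}\big(f'(b)-f'(a)\big). \tag{9}$$

After division by $(1+e^t)^n$, this reads

$$\big[(n(1-\epsilon)-\partial_t)\partial_b-(n\epsilon+\partial_t)\partial_a\big]G_n=(n-1)\,\epsilon(1-\epsilon)\big(f'(b)-f'(a)\big).$$

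For complex $n$, pair the difference of the two sides with a smooth, compactly supported function of $(a,b,t)$, moving all derivatives onto that function. The result is analytic in $\operatorname{Re}n>1$, is $O(|n|)$ by (8), and vanishes at $n=2,3,\dots$.

Dividing by $n$ gives a bounded analytic function on a half-plane whose zeros violate the Blaschke condition. It therefore vanishes identically. Thus (9) holds in the sense of distributions for every real $n>1$.

**Step 3: Recovering the loss.** Fix $(j,k)$ in the open triangle

$$\mathcal T=\{(j,k):j<1,\ k<1,\ j+k>1\},$$

and put $n=j+k$. Define

$$U(a,b)=\int_{\mathbb R}e^{-jt}(1+e^t)^nG_n(a,b,t)\,dt.$$

By (8), the integrand is bounded by $C(b-a)^2e^{(1-j)t}(1+e^t)^{n-2}$. Moreover,

$$\int_{\mathbb R}e^{(1-j)t}(1+e^t)^{n-2}dt=\mathrm B(1-j,1-k)<\infty,$$

where $\mathrm B$ is the Beta function. So $U$ is continuous and tends to zero at the diagonal $a=b$.

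Multiply (9) by $e^{-jt}$ and integrate over $t$. Integration by parts replaces $\partial_t$ by $j$. To justify this, insert a smooth cutoff $\zeta(t/T)$ and let $T\to\infty$, using the same bound. We obtain, in the sense of distributions,

$$(k\partial_b-j\partial_a)U=(n-1)\,\mathrm B(1-j,1-k)\,\big(f'(b)-f'(a)\big).$$

Now set

$$H(j,k)=\frac1{jk}\Big[kf(a)+jf(b)-(j+k)f\Big(\frac{ka+jb}{j+k}\Big)\Big]. \tag{10}$$

As a function of $(a,b)$, it satisfies $(k\partial_b-j\partial_a)H=f'(b)-f'(a)$ and vanishes at the diagonal. The continuous function $U-(n-1)\mathrm B(1-j,1-k)H$ is thus constant on each segment $ka+jb=\text{const}$. Each such segment ends on the diagonal, so the constant is zero.

Fix $a<b$ from now on. We have

$$e^{-jt}(1+e^t)^n=\epsilon^{-j}(1-\epsilon)^{-k},\qquad\frac{1-q^{n-1}}{n-1}=\int_0^{-\log q}e^{-(n-1)u}\,du.$$

Hence, on $\mathcal T$,

$$\begin{aligned}\mathrm B(1-j,1-k)\,H(j,k)&=\int_{\mathbb R}\int\int_0^{-\log q}(\epsilon e^u)^{-j}\big((1-\epsilon)e^u\big)^{-k}e^u\,du\,\rho_{a,b,t}(dq)\,dt\\&=\int_{\mathbb R^2}e^{-j\omega_1-k\omega_2}\,\Lambda(d\omega),\end{aligned} \tag{11}$$

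where $\Lambda$ is a positive measure that does not depend on $(j,k)$.

**Step 4: Sizes below one.** A Laplace transform is real-analytic inside its domain of convergence, so $H$ is real-analytic on $\mathcal T$. By (10), $H$ is homogeneous of degree $-1$. Every ray in the open positive quadrant meets $\mathcal T$, so $H$ is real-analytic on the whole quadrant. The left side of (11) is therefore real-analytic on $(0,1)^2$.

We use the Pringsheim–Landau theorem: a finite abscissa of convergence of the Laplace transform of a positive measure on $[0,\infty)$ is a singularity of that transform (Widder, 1941, Ch. II, §5).

Restrict (11) to a ray $s\mapsto(sj,sk)$, and split the integral according to the sign of $j\omega_1+k\omega_2$. The negative part remains convergent and analytic as $s$ decreases. The nonnegative part equals the left side minus the negative part, so it continues analytically to all smaller $s>0$. Its abscissa of convergence is therefore at most zero. Thus (11) holds on all of $(0,1)^2$.

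**Step 5: Sizes tending to zero.** For any $j,k>0$ and all small $s>0$, homogeneity gives

$$\mathrm B(1-sj,1-sk)\,H(j,k)=s\int e^{-s(j\omega_1+k\omega_2)}\,\Lambda(d\omega).$$

As $s\to0$, the Beta factor tends to one. So on the open quadrant, $H$ is a pointwise limit of Laplace transforms of positive measures $\Lambda_s$.

These transforms are eventually bounded near each point of the quadrant. The measures $e^{-\omega_1-\omega_2}\Lambda_s$ are therefore tight, and the corresponding exponentials are uniformly integrable. Passing to a subsequence, we find a positive measure $\Lambda_0$ with

$$H(j,k)=\int e^{-j\omega_1-k\omega_2}\,\Lambda_0(d\omega)\qquad(j,k>0).$$

By homogeneity and uniqueness of Laplace transforms, $\Lambda_0(cA)=c\,\Lambda_0(A)$ for all $c>0$ and all Borel sets $A$. Each cone $\{j\omega_1+k\omega_2\le0\}$ has mass at most $H(j,k)$, and hence has mass zero. So $\Lambda_0$ is carried by $[0,\infty)^2\setminus\{0\}$.

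In the coordinates $\omega=r(\theta,1-\theta)$, the scaling property says that $\Lambda_0=dr\otimes\tau(d\theta)$ for a finite positive measure $\tau$ on $[0,1]$. Thus

$$H(j,k)=\int\frac{\tau(d\theta)}{\theta j+(1-\theta)k}.$$

Taking $(j,k)=(x,1-x)$ in (10), we conclude that for $0<x<1$,

$$f(a+x(b-a))=(1-x)f(a)+xf(b)+\int\frac{x(x-1)}{\theta x+(1-\theta)(1-x)}\,\tau(d\theta).$$

For $\theta=1/2$, the integrand is a convex quadratic. Otherwise, the denominator vanishes at a point $x_\theta\notin(0,1)$. The integrand is then an affine function plus $x_\theta(x_\theta-1)\ge0$ times the reciprocal of the denominator. In both cases it is operator convex on $(0,1)$. Hence $f$ is operator convex on $(a,b)$, and $a<b$ were arbitrary. ∎

### A.2 Prediction

*Proof of Theorem 5.1.*

**Upper bound.** The curve has the form (2), where $\rho$ has mass $L_1\le1$. Put

$$d=\min\{m,\lceil\tfrac12\log(1/\delta)\rceil\},\qquad r=\lfloor m/d\rfloor,$$

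and write $n-1=ra+b$ with $0\le b<r$. Then $1\le a\le2dn/m$ and $dm\ge N/2$.

Let $S_a$ be a simple random walk after $a$ steps, and let $T_i$ be the Chebyshev polynomials. The identity $\cos^a\theta=\mathbb E\cos(\theta S_a)$ gives $x^a=\mathbb E\,T_{|S_a|}(x)$. Define

$$P(q)=q^b\,\mathbb E\big[T_{|S_a|}(q^r)\,\mathbf 1\{|S_a|<d\}\big].$$

This polynomial has degree at most $rd-1\le m-1$, so we can write $P(q)=\sum_{k=1}^m\alpha_kq^{k-1}$. By Hoeffding's inequality, on $[0,1]$,

$$|P(q)-q^{n-1}|\le\mathbb P(|S_a|\ge d)\le2e^{-d^2/(2a)}\le2e^{-N/(8n)}.$$

Predict $L_n$ by $\sum_k\alpha_k\hat L_k$, where the $\hat L_k$ are the observed values. The absolute coefficients of $T_i$ sum to at most $(1+\sqrt2)^i\le e^i$. The observation errors therefore contribute at most $\delta e^{d-1}\le\sqrt\delta\le e^{-N/(8n)}$. Adding the two errors proves the bound.

**Lower bound.** Now put $d=\min\{m,\lceil\log(1/\delta)\rceil\}$, so that $dm\le2N$. Let $\lambda=d/(8m)$, and let $S_k$ be a lazy random walk that makes a symmetric $\pm1$ move with probability $\lambda$ at each step. With $q(\theta)=1-\lambda+\lambda\cos\theta\in[0,1]$, we have $q(\theta)^k=\mathbb E\cos(\theta S_k)$.

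Let $\Phi_d$ be the Fejér probability measure on the circle, whose Fourier coefficients are $(1-|l|/d)_+$ for $l\in\mathbb Z$. The signed measure $\delta_0-2\Phi_{2d}+\Phi_d$ has mass zero and total variation at most $4$. Its Fourier coefficients lie in $[0,1]$, vanish for $|l|\le d$, and equal $1$ for $|l|\ge2d$.

Write its image under $\theta\mapsto q(\theta)$ as $2(\nu_+-\nu_-)$, where $\nu_\pm$ are positive measures of equal mass at most one. Then

$$\tfrac12\,\mathbb P(|S_k|\ge2d)\le\int q^k\,d(\nu_+-\nu_-)\le\tfrac12\,\mathbb P(|S_k|>d). \tag{12}$$

Apply the construction of Theorem 4.1 to $\nu_+$ and $\nu_-$. Both curves have $L_1\le1$, and they are compatible with the same observations:

- If $d=m$, the two measures have equal moments up to order $m$. The expected loss at size $k$ is a polynomial of degree at most $k$ in $q$, so the curves agree exactly for $k\le m$.
- If $d<m$, then $\delta>0$, and for $k\le m$ we have $\mathbb P(|S_k|>d)\le(em\lambda/d)^d\le e^{-d}\le\delta$. By (7), the curves agree within $\delta$ for $k\le m$ once $M$ is large.

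By (7) and (12), it follows that $R(m,n,\delta)\ge\frac14\mathbb P(|S_n|\ge2d)$.

For $n\ge128m$, the number of moves has mean $n\lambda\ge16d$. By Chebyshev's inequality, it is at least $n\lambda/2$ with probability at least $3/4$. By the standard lower bound on binomial tails, a simple random walk of $\ell\ge8d$ steps ends at distance at least $2d$ with probability at least $c'e^{-C'd^2/\ell}$. For $\ell\ge n\lambda/2$ we have $d^2/\ell\le16dm/n\le32N/n$, which completes the proof. ∎

### A.3 Bias

*Proof of Theorem 6.1.* Let $X=\sigma(\mu+\xi)$ and $Y=\sigma(-\mu+\xi)$. By symmetry, $Y$ has the law of $1-X$. So (6) gives

$$c_n=\operatorname{logit}\mathbb Ep+\int_0^\infty e^{-nu}\big(w_Y(u)-w_X(u)\big)\,du.$$

We show that $w_Y>w_X$. Fix $u>0$, and set $A=e^{-s_X(u)X}$ and $B=e^{-s_Y(u)Y}$. Then $\mathbb EA=\mathbb EB=e^{-u}$. Differentiating these identities in $u$ gives

$$w_X(u)=\frac{e^{-u}}{\mathbb E[-A\log A]}-\frac1u,\qquad w_Y(u)=\frac{e^{-u}}{\mathbb E[-B\log B]}-\frac1u.$$

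The variable $X=e^{2\mu}Y/(1+(e^{2\mu}-1)Y)$ is increasing in $Y$, while $X/Y$ is strictly decreasing. Since $\mathbb EA=\mathbb EB$ and $Y$ is not constant, there is a $y_0\in(0,1)$ such that $B>A$ for $Y<y_0$ and $B<A$ for $Y>y_0$.

Let $A_0$ be the value of $A$ at $Y=y_0$. Since $A$ is decreasing in $Y$, the difference $B-A$ has the sign of $A-A_0$. By convexity,

$$B\log B-A\log A\ \ge\ (1+\log A)(B-A)\ \ge\ (1+\log A_0)(B-A).$$

The first inequality is strict when $A\ne B$. Taking expectations gives $\mathbb E[B\log B]>\mathbb E[A\log A]$, and hence $w_Y(u)>w_X(u)$. As $c_1=\mu$, the claims about $c_n$ follow.

Up to a constant, $\mathrm{Bias}_n$ equals $\log(1+e^{c})-\pi c$ evaluated at $c=c_n$. This function is convex, with derivative $\sigma(c)-\pi$. If $\pi\le\mathbb Ep$, it is strictly increasing on the range of $(c_n)$, so the bias is strictly decreasing and convex in $n$. If $\pi>\mathbb Ep$, then $\sigma(c_n)<\pi$ for all large $n$, and the bias increases from then on. ∎

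*Proof of Proposition 6.2.* Fix $i<j$, and put $\alpha=e^{\mu_i}\ge\beta=e^{\mu_j}$. Condition on the other coordinates of $\xi$ and on the unordered pair $\{e^{\xi_i},e^{\xi_j}\}=\{a,b\}$, where $a\ge b$. Let $r=\sum_{k\ne i,j}e^{\mu_k+\xi_k}$.

The two orders of the pair are equally likely, with softmax denominators

$$Z=\alpha a+\beta b+r\ \ge\ Z'=\alpha b+\beta a+r.$$

Thus $p_i/\alpha$ is uniform on $\{a/Z,\ b/Z'\}$, and $p_j/\beta$ is uniform on $\{a/Z',\ b/Z\}$.

The logarithms of these two variables have the same conditional mean. The distance between the two values is $|\log(a/b)-\log(Z/Z')|$ for the first, and $\log(a/b)+\log(Z/Z')$ for the second. So every convex function has at least as large an expectation at $\log(p_j/\beta)$ as at $\log(p_i/\alpha)$.

The log-sum-exp function is convex in each argument. Replacing members one at a time gives

$$\mathbb E\log(\bar p_{n,j}/\beta)\ge\mathbb E\log(\bar p_{n,i}/\alpha),$$

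which is the upper bound. Also $\alpha a/Z\ge\beta a/Z'$ and $\alpha b/Z'\ge\beta b/Z$. Hence $p_i$ stochastically dominates $p_j$, which gives the lower bound.

Finally, exchangeability gives $\tilde p^{(1)}=\operatorname{softmax}(\mu)$. By the upper bound, $d_k=\mu_k-\log\tilde p^{(n)}_k$ is nonincreasing in $k$. Convexity of the cross-entropy in the logits, followed by summation by parts, yields

$$\mathrm{Bias}_1-\mathrm{Bias}_n\ \ge\ \sum_k\big(\tilde p^{(n)}_k-\pi_k\big)d_k=\sum_{l<K}(d_l-d_{l+1})\sum_{k\le l}\big(\tilde p^{(n)}_k-\pi_k\big)\ \ge\ 0.\qquad∎$$
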